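# An Approximate Global Morse Theorem for Nonlinear Coordinate Transformations on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^\infty$ function near a compact set $K\subset R^n$, $n\ge2$. It is determined when a single diffeomorphism of $R^n$ makes the ordinary Hessian matrix of $f$ positive definite on the image of $K$. The critical points in $K$ must be nondegenerate minima, and the closed level hypersurfaces near $K$ must bound balls with the gradient pointing outward. The second condition follows from the first if $K$ has connected complement. Under these conditions the Hessian can be made arbitrarily close to the identity, even if $f$ has several minima, although the image of $K$ is in general not convex. For $n\ge3$, the corresponding theorem is proved for every index.

**Key words.** Nonlinear coordinate transformation, Morse theorem, geodesic convexity, flat metric, h-principle.

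**Mathematics Subject Classifications (2020).** 90C26, 58K05, 57R50.

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is smooth, and let $K$ be a compact region in which the structure of $f$ is to be improved. Two tools are available for making the second derivative positive definite: a change of the Riemannian metric and a change of the coordinates.

Rapcsák and Csendes (1993, Theorem 5.1) treat a function whose only critical point is a nondegenerate minimum. In each of finitely many coordinate neighbourhoods, they bring the Hessian matrix to constant diagonal form and introduce an exponential metric. Their Remark 5.2 asserts that introducing this metric is equivalent to a coordinate transformation. The construction does not provide one transformation for the whole region, however, and a general metric has $n(n+1)/2$ free functions where a transformation has only $n$. This raises the following question. *When does one global coordinate system make the Hessian matrix positive definite on $K$, and how close to a constant diagonal matrix can it be made?*

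For a coercive function whose only critical point is a nondegenerate minimum, the Morse coordinates extend along a flow and make $f$ exactly quadratic. See Boumal *et al.* (2026) and Sontag (2026) for this fact and its extensions to gradient-dominated functions. Without such growth assumptions, the general results known to us concern affine connections. Udrişte (1994) constructs a convexifying connection for functions without critical points, and Wang and Ye (2024, Proposition 3.4) do so for functions which are geodesic convex near their critical points. These connections need not come from a metric, still less from a coordinate system.

This paper answers the question for every compact $K\subset R^n$, $n\ge2$, and every $C^\infty$ function defined near $K$. The only obstructions come from critical points and closed level hypersurfaces. If $K$ has connected complement, it is necessary and sufficient that all critical points in $K$ be nondegenerate minima. The Hessian can then be placed between $(1-\varepsilon)I$ and $(1+\varepsilon)I$ for any $\varepsilon>0$. On such sets, therefore, coordinates can make the second derivative positive definite whenever a metric can. For $n\ge3$, the Morse normal forms of the other indices are approximated in the same way. These are statements about the Hessian matrix, and no convexity of the transformed set is claimed.

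The method belongs to the h-principle (Gromov, 1986; Eliashberg and Mishachev, 2002), from which we take the idea of solving an inequality outside small holes and moving the domain away from them. Bertelson (2002) developed this theory for motions along the leaves of a foliation. Rank-one oscillating corrections go back to Nash (1954). Related perturbations with small lower-order derivatives were constructed by Álvarez-Gavela (2018) and by Bär and Hanke (2022), and embeddings of a single surface with boundary and positive curvature by Gluck and Pan (1998). Here the transformation must be globally one-to-one and must carry the values of $f$ exactly, so a direct construction is given.

Section 2 contains the definitions. Section 3 gives an exact normal form near the level sets which cannot leave $K$. Sections 4 and 5 correct the Hessian elsewhere. The main theorem and examples showing its limits are in Section 6.

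## 2. Coordinate Transformations and Level Sets

Throughout, smooth means $C^\infty$. The set $V\subset R^n$ is open, $n\ge2$, the function $f:V\to R$ is smooth, and $K\subset V$ is compact. The set of noncritical points is $V^\circ$, the Hessian matrix is $Hf$, and $\|\cdot\|$ is the spectral norm. Fix an index $0\le r<n$ and put

$$E=\operatorname{diag}(1,\dots,1,-1,\dots,-1)$$

with $r$ negative entries. The index $n$ reduces to the index $0$ on replacing $f$ by $-f$.

DEFINITION 2.1. A *transformation* is a smooth diffeomorphism $u$ of $R^n$ onto itself. It replaces $(V,f,K)$ by $(u(V),f\circ u^{-1},u(K))$.

DEFINITION 2.2. A *leaf* is a connected component of a set $\{x\in V^\circ\mid f(x)=c\}$. It is called *closed* if it is compact. A closed leaf bounds a compact region of $R^n$, and it is *spherical* if this region is diffeomorphic to a closed ball and $\nabla f$ points out of it. A *slide* is a transformation with compact support in $V^\circ$ which maps every leaf onto itself.

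DEFINITION 2.3. A point of $K$ is *trapped* if it is critical or if its leaf is contained in $K$. The set of trapped points is denoted by $T$.

Slides preserve $f$ and $T$. The following two conditions are invariant under transformations.

**(A)** Every critical point in $K$ is nondegenerate and has index $r$.

**(B)** In some neighbourhood of $K$, every closed leaf is spherical if $r=0$, and there is no closed leaf if $r>0$.

Let $X$ be any smooth vector field on $V^\circ$ with $Xf=1$, and let $\Phi_s$ be its local flow. Then $f(\Phi_s(x))=f(x)+s$, so an orbit meets each level set at most once. We also write $\Phi(x,s)=\Phi_s(x)$.

LEMMA 2.1. *Let $w$ be smooth and supported in a fixed compact subset of $V^\circ$. If $w$ is small enough in the $C^1$ norm, then $\theta(x)=\Phi_{w(x)}(x)$, extended by the identity, is a transformation, and*

$$f\circ\theta=f+w. \tag{2.1}$$

*Proof.* The map $\theta$ is the identity outside the support of $w$ and tends to the identity in $C^1$ as $w\to0$. Thus it is a diffeomorphism. Equation (2.1) follows from $Xf=1$. □

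LEMMA 2.2. *Let $x\in K\setminus T$ and let $U\supset K$ be open. There are a connected open neighbourhood $P$ of $x$ in its leaf, a nonempty open set $P_0\subset P$ and $\tau>0$ such that $\Phi$ embeds $P\times(-\tau,\tau)$ in $U$ and maps $P_0\times(-\tau,\tau)$ outside $K$.*

*Proof.* Some path in the leaf leads from $x$ to a point outside $K$. An initial part of it lies in $U$ and still ends outside $K$. Let $P$ be a small connected neighbourhood of this part, let $P_0$ be a small neighbourhood of its endpoint, and take $\tau$ small. □

The open set $\Phi(P\times(-\tau,\tau))$ is called a *corridor*. It contains no trapped point, so $T$ is compact. The proof also shows that $T$ does not change when $V$ is shrunk around $K$.

## 3. Exact Normal Form near the Trapped Points

Three classical results will be used (Milnor, 1963; Palais, 1960; Hirsch, 1976, Chapter 8).

- *Morse theorem.* Near a nondegenerate critical point $p$ of index $r$, there are coordinates $u$, of either orientation, with $f=f(p)+\frac12u^TEu$.
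- *Disc theorem.* Two orientation-preserving embeddings of a finite disjoint union of closed $n$-balls in a connected open subset of $R^n$, $n\ge2$, differ by a compactly supported diffeomorphism of that subset.
- *Uniqueness of collars.* Two closed collars of the boundary of a compact manifold differ by a diffeomorphism fixing the boundary.

PROPOSITION 3.1. *Assume (A) and (B), and let $n\ge3$ or $r=0$. After shrinking $V$ and applying a transformation, $Hf=E$ near $T$. If $r=0$, there is moreover a compact union $N$ of leaves and critical points such that $T\subset\operatorname{int}N$ and $Hf=I$ near $N$.*

*Proof.* Shrink $V$ so that (B) holds in $V$ and the only critical points are the finitely many in $K$.

1\. Let $r>0$, so that $n\ge3$. We show that no leaf lies in $K$. For this purpose we may assume $n-r\ge2$, replacing $f$ by $-f$ if necessary.

Suppose that a leaf of level $c$ lies in $K$. Remove from it small open Morse balls around the critical points of that level. What remains is a compact manifold whose boundary lies on the spheres bounding these balls. The level set is transverse to the spheres, so this manifold can be moved to a nearby regular level $c-\eta$, with its boundary staying on the spheres.

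Inside each ball, the level $c-\eta$ is diffeomorphic to $D^{n-r}\times S^{r-1}$. Every component of this product has connected boundary, because $n-r\ge2$. Attaching the appropriate components gives a compact level hypersurface without boundary, contrary to (B).

Thus $T$ consists of the critical points. Translate their Morse charts so that the images are disjoint, and apply the disc theorem.

2\. Let $r=0$. A minimum is isolated in its level set, so every leaf contained in $K$ is closed. For a closed leaf $S$, let $J$ be the maximal open interval of times for which the flow is defined on all of $S$. The open shell $\Phi(S\times J)$ consists of closed leaves, and two such shells are equal or disjoint. The small level spheres around a minimum belong to one shell, to which we add the minimum.

Finitely many of these disjoint open sets cover $T$. Hence $T$ lies in the interior of a disjoint union of compact sets $N_1,\dots,N_m$. Each $N_i$ is either a sublevel ball with one critical point or a shell $\Phi(S\times[s_0,s_1])$.

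Let $W_i$ be the ball bounded by the highest leaf of $N_i$. In the first case $W_i=N_i$. In the second case $N_i$ is a collar of $\partial W_i$ in $W_i$, by (B). The balls $W_i$ are nested or disjoint.

3\. By induction on inclusion, we construct orientation-preserving diffeomorphisms $u_i$ of $W_i$ onto round balls such that $H(f\circ u_i^{-1})=I$ on $u_i(N_j)$ whenever $N_j\subset W_i$.

Suppose that $W_i=N_i$, with minimum $p$. Take a Morse chart at $p$ and a vector field $Y$ with $Yf=2(f-f(p))$ which equals the radial field of the chart near $p$. Extend the chart so that it conjugates the flow of $Y$ to multiplication by $e^s$. This gives $f=f(p)+\frac12|u_i|^2$ on $W_i$.

Suppose that $N_i$ is a shell. By uniqueness of collars, $W_i$ can be mapped onto a round ball of any sufficiently large radius so that $f=\text{const}+\frac12|u_i|^2$ on $N_i$. The open round ball $u_i(W_i\setminus N_i)$ can thus be made arbitrarily large. It then contains disjoint translates of the balls $u_j(W_j)$, where $W_j$ runs over the maximal balls properly contained in $W_i$. By the disc theorem, $u_i$ can be changed inside $W_i\setminus N_i$ so that it agrees with the translated $u_j$ on each $W_j$.

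Finally, apply the disc theorem in $R^n$ to the maximal balls. Let $N$ be the union of slightly smaller balls and shells. □

## 4. Correction of the Hessian Matrix in Three or More Variables

The next lemma adds a rank-one term to the Hessian. An oscillating perturbation does this outside a family of disjoint plates, and the plates are then slid out of $K$.

LEMMA 4.1. *Let $n\ge3$ and $\ell\in R^n$. Let $a$ be a smooth function with compact support in $V\setminus T$, and assume that $\ell$ and $\nabla f$ are linearly independent on this support. Let $U$ be open, $K\subset U\subset V$, and let $\eta>0$. Then there is a transformation $v$ with $v(V)=V$, $v(T)=T$ and $v(K)\subset U$ such that $F=f\circ v^{-1}$ satisfies*

$$|\nabla F-\nabla f|<\eta\ \text{ on }V,\qquad \|HF-Hf-a\ell\ell^T\|<\eta\ \text{ on }v(K). \tag{4.1}$$

*Proof.* Choose $X$ so that, in addition, $\ell^TX=0$ near $\operatorname{supp}a$. Choose an open set $U'\supset K$ and $d>0$ such that the $3d$-neighbourhood of $U'$ lies in $U$.

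1\. Near each point of $\operatorname{supp}a$ there are coordinates $(y_1,\dots,y_{n-1},t)$ with

$$y_1=\ell^Tx,\qquad t=f,\qquad X=\partial/\partial t.$$

By Lemma 2.2, $\operatorname{supp}a$ can be covered by open boxes $Q_1,\dots,Q_q$ in such coordinates, of diameter less than $d$, each of which either misses $K$ or lies in a corridor contained in $U'$. Write $a=\sum a_k$, where $a_k$ has compact support in $Q_k\cap\operatorname{supp}a$.

2\. Put $J_k=((k-1)/q,k/q)$ and choose compact intervals $J_k'\subset J_k$ of positive length. Choose smooth 1-periodic functions $\beta_k$ with $\beta_k''=1$ outside $J_k'+\mathbb Z$. Define

$$w(x)=\lambda^{-2}\sum_{k=1}^q a_k(x)\beta_k(\lambda\ell^Tx),\qquad Z=\bigcup_{k=1}^q\{x\in\operatorname{supp}a_k\mid\lambda\ell^Tx\in J_k'+\mathbb Z\}.$$

As $\lambda\to\infty$, we have $\|w\|_{C^1}=O(1/\lambda)$ and, uniformly outside $Z$,

$$Hw=a\ell\ell^T+O(1/\lambda). \tag{4.2}$$

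Let $\theta$ be given by Lemma 2.1. Fix $\lambda$ so large that $|\nabla w|$ and the error in (4.2) are less than $\eta$, and that $\theta$ preserves $\ell^Tx$, moves points by less than $d$, and maps each $\operatorname{supp}a_k$ into $Q_k$.

Call the components of the sets $\{x\in Q_k\mid\lambda\ell^Tx\in J_k+\mathbb Z\}$ *plates*. They are finitely many open coordinate boxes. They are pairwise disjoint, because the intervals $J_k$ are, and they cover the compact set $\theta(Z)$. The part of $\theta(Z)$ in each plate is therefore compact.

3\. In each plate choose a compact orbit segment, called a *needle*, whose range of $t$ contains that of the part of $\theta(Z)$ in the plate. Choose the needles on pairwise different orbits. Contracting the $y$-coordinates in each plate gives a slide, supported in the plates, which moves $\theta(Z)$ into any prescribed neighbourhood of the needles.

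4\. The needles are now moved out of $K$ one at a time. A needle which meets $K$ lies in a corridor $\Phi(P\times(-\tau,\tau))\subset U'$. There it has the form $\{p\}\times J$ with $J$ compact.

The orbits of the other needles meet $P$ in a finite set $Y$ not containing $p$. Since $\dim P\ge2$, the set $P\setminus Y$ is connected. Hence some compactly supported vector field on $P\setminus Y$ has a time-one map taking $p$ into $P_0$. Multiply this field by a compactly supported function on $(-\tau,\tau)$ which equals 1 on $J$.

The resulting time-one map is a slide. It fixes the other needles and moves the chosen one to an orbit segment outside $K$. The needles still lie on different orbits, so the step can be repeated. We obtain a slide $\psi_2$, supported in $U'$, which takes all the original needles outside $K$.

5\. The compact set $\psi_2^{-1}(K)\subset U'$ misses the original needles. By Step 3, there is a slide $\psi_1$, supported in the plates, such that $\psi_1(\theta(Z))$ misses $\psi_2^{-1}(K)$. Put

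$$v=(\psi_2\circ\psi_1\circ\theta)^{-1}.$$

Then $f\circ v^{-1}=f+w$ and $v(K)\cap Z=\emptyset$, which proves (4.1). Both $\psi_1^{-1}$ and $\theta^{-1}$ move points by less than $d$, so $v(K)\subset U$. All three factors preserve $V$ and $T$. □

PROPOSITION 4.1. *Let $n\ge3$, and suppose that $Hf=E$ near $T$. For every $\varepsilon>0$ there is a transformation $u$ such that*

$$\|H(f\circ u^{-1})-E\|<\varepsilon\quad\text{on }u(K). \tag{4.3}$$

*Proof.* At a noncritical point $x$, the matrices $\ell\ell^T$ with $\ell$ not parallel to $\nabla f(x)$ span the symmetric matrices. A basis chosen among them has the same property at nearby points. A partition of unity therefore gives

$$E-Hf=\sum_{i=1}^m a_i\ell_i\ell_i^T\quad\text{near }K,$$

where each pair $(a_i,\ell_i)$ satisfies the assumptions of Lemma 4.1.

Put $\eta=\varepsilon/(m+1)$, $f_0=f$ and $K_0=K$. We construct transformed pairs $(f_j,K_j)$, with trapped set $T$, such that

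$$K_j\subset U_j=\Big\{x\in V\ \Big|\ \Big\|Hf_j+\sum_{i>j}a_i\ell_i\ell_i^T-E\Big\|<(j+1)\eta\Big\}.$$

This holds for $j=0$. To pass from $j-1$ to $j$, apply Lemma 4.1 to $(f_{j-1},K_{j-1})$ with $a_j$, $\ell_j$ and $U_{j-1}$. Take the tolerance at most $\eta$, and so small that $\nabla f_j$ remains independent of $\ell_i$ on $\operatorname{supp}a_i$ for $i>j$. Then $K_j\subset U_{j-1}$ and (4.1) give $K_j\subset U_j$. The case $j=m$ is (4.3). □

## 5. Correction of the Hessian Matrix in Two Variables

In the plane, needles cannot pass one another. Instead, the set is compressed towards a graph, and the Hessian is corrected along the edges.

LEMMA 5.1. *Let $n=2$ and let $C\subset V^\circ$ be a compact set containing no whole leaf. There is a finite graph $\Gamma\subset V^\circ$, whose edges are smooth compact arcs transverse to the leaves and meeting only at endpoints, such that $C$ can be slid into any neighbourhood of $\Gamma$.*

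*Proof.* Each level of $C$ is covered by finitely many disjoint, relatively compact open arcs of leaves. Their images under the flow cover the nearby levels of $C$. By compactness, there are $c_0<\dots<c_m$, with $f(C)\subset(c_0,c_m)$, such that each $C\cap f^{-1}[c_{j-1},c_j]$ is covered by finitely many disjoint *rectangles*. A rectangle has coordinates $(y,t)\in R\times[c_{j-1},c_j]$ with $t=f$ and $X=\partial/\partial t$.

At level $c_j$, intersect the top sides of the lower rectangles with the bottom sides of the upper ones. Call the components which meet $C$ *gates*. They are finitely many disjoint open arcs covering this level of $C$. Mark one point in each gate. Choose $\sigma>0$, with $6\sigma<\min_j(c_j-c_{j-1})$, so small that the part of $C$ with $|f-c_j|\le2\sigma$ lies in the flow strips over compact subarcs of the gates.

In a rectangle, let $\mu(t)$ be 1 within distance $\sigma$ of the two ends, 0 at distance at least $2\sigma$ from both, and linear in between. The part of $\Gamma$ in this rectangle consists of the segment $\{y=0,\ \mu(t)=0\}$ and of the broken lines $y=\mu(t)y_i$ joining its nearer end to each marked point $y_i$ on the top or bottom side.

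Let a neighbourhood of $\Gamma$ be given. First contract the gates by a slide supported in their strips $|f-c_j|<3\sigma$. This brings the part of $C$ with $|f-c_j|\le2\sigma$ as close as desired to the orbits of the marked points.

Next, in each rectangle, apply $(y,t)\mapsto(\tilde\mu(t)y,t)$ to the resulting compact set. Here $\tilde\mu$ is smooth, takes values in $(0,1]$, equals 1 near the ends, and is uniformly close to $\mu$. On the compact set this map agrees with a slide, namely the flow of a cut-off of $y\,\partial/\partial y$ for time $\log\tilde\mu(t)$. The image of $C$ now lies in the given neighbourhood. □

PROPOSITION 5.1. *Let $n=2$ and $r=0$, and let $N$ be as in Proposition 3.1. Then (4.3) can be attained for every $\varepsilon>0$.*

*Proof.* Apply Lemma 5.1 to $C=K\setminus\operatorname{int}N$.

1\. For a vertex $z\notin N$, let $q_z$ be the quadratic with Hessian $I$ and with the value and gradient of $f$ at $z$. Put $w=\chi((x-z)/\delta)(q_z-f)$, where $\chi$ is a cut-off function equal to 1 near 0. Then $\|w\|_{C^1}=O(\delta)$. Transform all the data, including $\Gamma$, by the inverse of the map in Lemma 2.1. We may thus assume that $Hf=I$ near $N$ and near every vertex.

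2\. Near an edge $e$, choose coordinates $(y,t)$ with $t=f$ and $e=\{0\}\times[t_0,t_1]$. Along $e$, write the quadratic form $I-Hf$ as

$$a_0(t)\,dy^2+2a_1(t)\,dy\,dt+a_2(t)\,dt^2.$$

The union $\Sigma$ of the supports of the $a_i$ is compact in $(t_0,t_1)$, and $\{0\}\times\Sigma$ misses $N$.

Choose smooth compactly supported functions $\chi_\pm(s)$ with $\chi_++\chi_-=1$ on $[-2,2]$ and with $\pm s\ge-1/2$ on $\operatorname{supp}\chi_\pm$. Choose smooth $2\pi$-periodic functions $\beta_\pm$ with $\beta_\pm''(s)=1$ whenever $\pm\cos s>-3/4$. For a new small parameter $\delta$, put $\lambda=\delta^{-3/2}$ and

$$w_\pm=\tfrac12a_0y^2+a_1y\lambda^{-1}\beta_\pm'(\lambda t)+a_2\lambda^{-2}\beta_\pm(\lambda t),\qquad w=\sum_\pm\chi_\pm(y/\delta)\,w_\pm. \tag{5.1}$$

Then $w=O(\delta^2)$ and $\nabla w=O(\delta)$. Hence $\theta(y,t)=(y,t+w)$, extended by the identity, is a transformation for small $\delta$.

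Let $\kappa:(t_0,t_1)\to[0,1]$ be a cut-off function equal to 1 near $\Sigma$. Let $\psi$ be a slide, supported where $|y|\le2\delta$ and $t\in\operatorname{supp}\kappa$, such that

$$\psi(0,t)=(\delta\kappa(t)\cos\lambda t,\ t).$$

For $v=\theta^{-1}\circ\psi$ we have $f\circ v^{-1}=f+w$.

3\. We claim that on $v(e)$,

$$(w_{yy},w_{yt},w_{tt})=(a_0,a_1,a_2)+O(\delta^{1/2}). \tag{5.2}$$

If $t\notin\Sigma$, both triples vanish. If $t\in\Sigma$, then

$$y/\delta=\cos\lambda(t+w)=\cos\lambda t+O(\delta^{1/2}).$$

Call a sign *active* if $y/\delta\in\operatorname{supp}\chi_\pm$. For an active sign, $\beta_\pm''=1$ near $\lambda t$. Differentiating (5.1) then shows that the second derivatives of $w_\pm$ are $(a_0,a_1,a_2)+O(\delta)$. This proves (5.2) when one sign is active.

When both signs are active, $\beta_+''=\beta_-''$ near $\lambda t$, so

$$w_+-w_-=O(\delta/\lambda),\qquad\nabla(w_+-w_-)=O(1/\lambda).$$

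In $w=w_-+\chi_+(y/\delta)(w_+-w_-)$, the derivatives of the cut-off therefore contribute $O(1/(\lambda\delta))=O(\delta^{1/2})$ to the second derivatives. This proves the claim.

4\. The Cartesian Hessian of $w$ and its Hessian in the coordinates $(y,t)$ differ, as quadratic forms, by $O(|\nabla w|)$. Since $|y|\le\delta$ on $v(e)$, (5.2) gives $H(f+w)=I+O(\delta^{1/2})$ there.

For small $\delta$, the modifications for different edges have disjoint supports which miss the other edges, and $w=0$ near $N$. Together they give a transformation $v$ with $v(N)=N$ and

$$\|H(f\circ v^{-1})-I\|<\varepsilon\quad\text{near }v(\Gamma)\cup N.$$

By Lemma 5.1, there is a slide $\psi_0$ such that this inequality holds on $v(\psi_0(C))$. Slides preserve $N$, so $u=v\circ\psi_0$ satisfies (4.3). □

## 6. The Global Theorem

THEOREM 6.1. *Let $f$ be smooth near a compact set $K\subset R^n$. Let $n\ge3$ and $0\le r<n$, or let $n=2$ and $r=0$. The following statements are equivalent:*

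(i) *Conditions (A) and (B) hold.*

(ii) *For every $\varepsilon>0$ there is a transformation $u$ with $\|H(f\circ u^{-1})-E\|<\varepsilon$ on $u(K)$.*

(iii) *Such a transformation exists for $\varepsilon=1$.*

*If $r=0$, they are also equivalent to:*

(iv) *There is a transformation $u$ such that $H(f\circ u^{-1})$ is positive definite on $u(K)$.*

*Proof.* Propositions 3.1, 4.1 and 5.1 show that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv) if $r=0$.

Assume (iii), or (iv) with $r=0$, and put $F=f\circ u^{-1}$. In a neighbourhood of $u(K)$, the matrix $HF$ is nonsingular of index $r$, and its diagonal entries have the signs of those of $E$. This gives (A).

Let $S$ be a closed leaf of $F$ in this neighbourhood. At a point of $S$ where $x_j$ is maximal, $\nabla F=\mu_je_j$, and $\mu_j^{-1}HF$ is positive semidefinite on $e_j^\perp$. All the $\mu_j$ have the same sign, which is positive exactly when $\nabla F$ points outward. As $n\ge2$, every diagonal entry of $E$ has this sign. Since $r<n$, it follows that $r=0$ and that $\nabla F$ points outward.

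The second fundamental form of $S$ is then definite. By Hadamard's theorem (Kobayashi and Nomizu, 1969, Chapter VII), or its elementary analogue for simple closed curves, $S$ bounds a convex body. Thus $S$ is spherical, and (B) holds. □

COROLLARY 6.1. *If $R^n\setminus K$ is connected, condition (B) may be omitted from Theorem 6.1.*

*Proof.* Assume (A), and shrink $V$ so that all its critical points lie in $K$. Cover $R^n\setminus V$ by the closed exterior of a large ball and finitely many closed balls, all missing $K$. Join these sets by paths outside $K$. This gives a closed, connected, unbounded set $Y$ with $K\subset R^n\setminus Y\subset V$.

A closed leaf $S$ missing $Y$ bounds a region $W$ missing $Y$, so $W\subset V$. The function $f$ is constant on $S$ and has no local maximum in the interior of $W$. Hence it has an interior minimum, $r=0$, and $\nabla f$ points outward.

Every descending gradient trajectory in $W$ tends to a minimum. The basins of the minima are open and $W$ is connected, so there is exactly one minimum. The flow argument in Step 3 of Proposition 3.1 shows that $W$ is a ball. □

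Let $D^2f$ denote the second covariant derivative with respect to a Riemannian metric $G$.

COROLLARY 6.2. *Let $n\ge2$, let $R^n\setminus K$ be connected, and suppose that $D^2f$ is positive definite on $K$ for some metric. Then for every $\varepsilon>0$ there is a transformation $u$, with Jacobian matrix $Ju$, such that the complete flat metric $G=Ju^TJu$ satisfies*

$$(1-\varepsilon)G<D^2f<(1+\varepsilon)G\quad\text{on }K.$$

*Proof.* At a critical point, $D^2f=Hf$ for every metric. Thus (A) holds with $r=0$. Apply Corollary 6.1. □

REMARK 6.1. Translate $u(K)$ into the positive orthant and put $z_i=-\log u_i$. Then $G=\sum e^{-2z_i}dz_i^2$ near $K$. This is the exponential metric of Rapcsák and Csendes (1993), obtained in a single coordinate system.

The following examples show the limits of these results.

EXAMPLE 6.1. *The error cannot be zero.* The polynomial

$$f=(x_1^2-1)^2+(x_1^2x_2-x_1-1)^2$$

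(see Durfee *et al.*, 1993) has exactly two critical points, $p=(1,2)$ and $q=(-1,0)$. Both are nondegenerate minima. Corollary 6.1 applies to any closed disc $K$ containing them in its interior. The transformed Hessian cannot equal $I$ on $u(K)$, since the function would then be a quadratic with one critical point.

Integrating the Hessian along a path in $u(K)$ from $u(p)$ to $u(q)$ shows that the path has length at least $|u(p)-u(q)|/\varepsilon$. Thus $u(K)$ is necessarily far from convex for small $\varepsilon$.

EXAMPLE 6.2. *Connectedness of the complement cannot be dropped from Corollary 6.2.* Let $K\subset R^3$ be a shell $S^1\times S^1\times[0,1]$ with last coordinate $s$, and let $f=e^s$. If $G_0$ is a metric on the torus, the metric $G=ds^2+e^{2s}G_0$ gives $D^2f=fG>0$. The leaves are tori, so by Theorem 6.1 no transformation makes the Hessian positive definite.

EXAMPLE 6.3. *The theorem fails for $n=2$, $r=1$.* The only critical points of $f=x_2(x_1^2-1)$ are the nondegenerate saddles $(\pm1,0)$, and there are no closed leaves. The saddles are joined by a level segment. Suppose that (iii) holds for a disc containing this segment, and put $g=\nabla(f\circ u^{-1})$.

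Traverse the image of the open segment with velocity $(-g_2,g_1)$. Then

$$(g_1g_2)'\le-\big(1-\|H(f\circ u^{-1})-E\|\big)|g|^2<0.$$

This is impossible, because $g$ vanishes at both ends.

EXAMPLE 6.4. *Compactness cannot be dropped from statement* (ii). Take disjoint bounded open intervals $I_k$, $k\ge1$, with $-1\in I_1$, $1\in I_2$ and $I_k\subset(-1,1)$ for $k\ge3$. On the half-plane $\{(y,t)\mid t>0\}$ put $f=t$. Let $M_k$ be a copy of $\{|x|<1\}\cup\{x_2>0\}\subset R^2$, with $f=k(|x|^2-1)$. Identify the part $|x|>1$ of $M_k$ with $I_k\times(0,\infty)$, using the rescaled polar angle as $y$ and $f$ as $t$.

The resulting surface is Hausdorff: two points with the same value of $f$ lie in one piece or in two disjoint pieces. It is simply connected and noncompact, hence diffeomorphic to $R^2$. All critical points of $f$ are nondegenerate minima.

Suppose that some metric satisfies $D^2f\ge\frac12G$ everywhere. Along a gradient trajectory parametrized by $f$, the derivative of $|\operatorname{grad}f|^2$ is at least 1. Take the trajectory through a point of $M_k$, $k\ge3$, where $f=0$. Backwards it tends to the minimum of value $-k$, so $|\operatorname{grad}f|^2\ge k$ from level 0 onwards. Forwards it enters $(-1,1)\times(0,1)$ and must reach the set

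$$(\{-1,1\}\times[0,1])\cup([-1,1]\times\{1\}).$$

This is a compact arc, whose endpoints lie in $M_1$ and $M_2$. The gradient would be unbounded on it, a contradiction. In particular, no coordinate system on the whole plane keeps the Hessian within $1/2$ of $I$.

## 7. Concluding Remarks

On a compact subset of $R^n$, $n\ge2$, the best conditioning obtainable by a coordinate transformation has no intermediate values. Either no transformation makes the Hessian positive definite, or its condition number can be brought arbitrarily close to 1. The critical points and the closed level hypersurfaces decide which case occurs.

Example 6.1 shows that an almost constant positive definite Hessian on a topological disc is compatible with several isolated minima. When a change of metric or of coordinates is used to certify unimodality, the convexity of the region in the new geometry must therefore be verified separately.

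Two questions are not settled here. The first is the exact criterion for index 1 in the plane. The second is whether every smooth function on all of $R^n$ whose critical points are nondegenerate minima has a positive definite Hessian, without uniform bounds, in one coordinate system onto an open subset of $R^n$.
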